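# Coordination Synthesis with Two Rules and One Fixpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bansal, Namjoshi and Sa'ar showed how to synthesize a coordinator for a finite-state CSP environment with non-determinism and hidden actions, assuming that interaction between environment and coordinator is scheduled fairly. Their main result reduces this problem to synchronous synthesis from a universal co-Büchi automaton. The number of its states is linear in the size of the environment and in the size of the automata for the negated specification. This paper gives a simpler proof under the same assumptions. The automaton has two transition rules, and its symbolic form needs one least fixpoint. That deterministic coordinators suffice, originally a separate theorem, follows as a corollary. The accompanying PSPACE lower bound for a fixed specification also receives a shorter proof.

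## 1 Introduction

A program that directs a group of devices seldom sees everything they do. A robot may take many steps between two messages from its controller, and two devices may talk to each other in private. The requirements on the system can still mention these events. A synthesis method must therefore account for behavior that the synthesized program cannot observe.

Bansal, Namjoshi and Sa'ar [2020], henceforth BNS, formalize this as *coordination synthesis*. The devices form a CSP process $E$, the environment. One seeks a process $M$ such that every maximal fair computation of $E\parallel M$ meets a linear-time specification. BNS translate the question into ordinary synchronous synthesis, without a subset construction. The synthesized machine outputs the set of actions it offers, and receives as input the action that takes place.

Their proof has several layers. Coordinators are first made deterministic, and then identified with labeled trees up to bisimulation. An incorrect tree is shown to fail in one of three ways: by deadlock, by a fair infinite sequence of hidden actions, or by infinite interaction. Each way receives an automaton, and these are combined with a fourth that checks consistency. The symbolic version uses four fixpoints. It also carries a flag for accepting states passed during hidden steps, and removing that flag doubles the state space.

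Three observations make most of this unnecessary.

1. *Fairness already detects deadlock.* Let the environment idle whenever it has no hidden move. Idling forever against a fixed offer is fair exactly when the offer is refused, so deadlock needs no automaton of its own.
2. *Hidden steps can be sampled anywhere.* Between two interactions, the automaton may record any one of the states passed through. It can choose an accepting one, so no flag is needed. If interaction stops, it can choose a state on the final cycle, so the path to that cycle needs no separate treatment.
3. *Counterexamples can be replayed against any coordinator.* A rejecting run of the automaton yields a violation directly, even when the coordinator is non-deterministic and has internal actions. No normal form has to be established first.

The reduction is Theorem 5.1, whose proof uses only the definitions. The lower bound is Theorem 5.3. As in BNS, a standard synchronous synthesis procedure is applied to the output of the reduction. Section 7 compares the two proofs and identifies the borrowed ideas.

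## 2 Illustrative Examples

We write $P=a\to Q$ for a process that performs $a$ and then behaves as $Q$. Below, $a$ is public and $b,c$ are private. The specification forbids deadlock and allows only finitely many $b$ actions. Infinite violations are recognized by a two-state Büchi automaton that is in its accepting, or *green*, state just after reading $b$.

*Example 1: Deadlock as idling.* Let $E=a\to E$, and add a private self-loop labeled $\mathsf{idle}$. If the coordinator keeps offering $a$, an endless repetition of $\mathsf{idle}$ neglects an available interaction and is discarded as unfair. If the coordinator offers nothing, the same repetition is fair. This is also the case in which the original system deadlocks.

*Example 2: Choosing the sample.* Let

$$E_0=a\to E_1,\qquad E_1=b\to E_2,\qquad E_2=c\to E_0 .$$

The trace $(abc)^\omega$ is a violation, but the Büchi automaton is green only at $E_2$. Sampling immediately before or immediately after each $a$ misses every green visit. Sampling at $E_2$ catches them all. Consecutive samples are then joined by the path $cab$, which still contains exactly one public action.

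## 3 Background

### 3.1 Processes

A *process* has a set of states, a start state, disjoint sets of public and private actions, and a transition relation labeled by actions. An action is *enabled* at a state if it labels an outgoing transition. A *computation* is a path from the start state. It is *maximal* if it is infinite or ends in a state without transitions.

The *environment* $E$ is a finite process with public actions $\Sigma$ and private actions $\Gamma$. Put $\Lambda=\Sigma\cup\Gamma$. We assume $\Sigma\ne\emptyset$, adding an action that is never enabled if necessary. A state of $E$ *refuses* a set $L\subseteq\Sigma$ if it enables no member of $L$.

A *coordinator* $M$ is a process with public actions $\Sigma$. Its private actions, called *internal*, lie outside $\Lambda$. In $E\parallel M$, the two processes move together on an action of $\Sigma$, which is a *synchronization*. Each performs its private actions alone. The *trace* of a computation is its sequence of actions, with the internal actions of $M$ deleted.

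A computation of $E\parallel M$ is *fair* if it contains infinitely many synchronizations, or if a synchronization is enabled at only finitely many of its positions. In particular, finite computations are fair.

### 3.2 Automata and Temporal Synthesis

A Büchi automaton has finitely many states, a set of initial states, a transition relation, and a set of *green* states. A *green run* is an infinite run from an initial state that visits green states infinitely often. The automaton accepts the words that have a green run. Read as a *universal co-Büchi* automaton, the same structure accepts the words that have none. For a process or automaton $X$, we write $|X|$ for its number of states.

A *Moore machine* $N$ has a state set $Z$, a start state $z_0$, and functions $\mathsf{out}:Z\to2^\Sigma$ and $\mathsf{next}:Z\times\Sigma\to Z$. Each input $a_0a_1\ldots\in\Sigma^\omega$ determines a *play*

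$$(a_0,L_0)(a_1,L_1)\ldots,\qquad\text{where } L_i=\mathsf{out}(z_i),\quad z_{i+1}=\mathsf{next}(z_i,a_i).$$

The machine *realizes* a universal co-Büchi automaton if none of its plays has a green run.

We allow coordinators and Moore machines to be infinite. The labeled full trees of BNS are then the machines with $Z=\Sigma^*$, $z_0=\epsilon$ and $\mathsf{next}(w,a)=wa$. Our translations preserve state sets, so the results also hold when both are required to be finite.

Two standard results are needed, only in Corollary 5.2.

- **(L)** From an LTL formula $\psi$ one can compute an equivalent Büchi automaton with $2^{O(|\psi|)}$ states [Vardi and Wolper 1994].
- **(S)** One can decide whether a given universal co-Büchi automaton is realized by some Moore machine and, if so, compute a finite machine that realizes it [Büchi and Landweber 1969; Kupferman and Vardi 2005].

## 4 Problem Formulation

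A *specification* is a pair $\varphi=(\varphi_S,\varphi_L)$ with $\varphi_S\subseteq\Lambda^*$ and $\varphi_L\subseteq\Lambda^\omega$. As in BNS, it is given by a non-deterministic finite automaton $\mathcal A_S$ for $\Lambda^*\setminus\varphi_S$ and a Büchi automaton $\mathcal A_L$ for $\Lambda^\omega\setminus\varphi_L$.

**Definition 4.1 (Coordination synthesis).** A *violation* is a maximal fair computation of $E\parallel M$ whose trace lies outside $\varphi_S\cup\varphi_L$. The coordinator $M$ is a *solution* if there is no violation. The instance $(E,\varphi)$ is *realizable* if it has a solution.

Taking $\varphi_S=\emptyset$ forbids deadlock. An infinite computation has a finite trace when it ends in internal actions of $M$. Following the definition of satisfaction in BNS, that trace is judged by $\varphi_S$. The proofs below are unchanged if every fair computation of this kind is counted as a violation instead.

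*Smaller alphabets.* A specification that is evaluated on the projection of the trace to some $\kappa\subseteq\Lambda$ can be put in this form at linear cost. Call the letters outside $\kappa$ silent, and add silent self-loops to all states of $\mathcal A_S$. Give each state of $\mathcal A_L$ a non-green twin with the same outgoing $\kappa$-transitions, and let silent letters lead from both to the twin. Finally, to cover infinite words with finite projection, take the union of this Büchi automaton with a copy of the modified $\mathcal A_S$. In that copy, silent letters lead from final states to a new green state and loop there.

## 5 Automaton-Theoretic Synthesis

We first translate between coordinators and Moore machines, then define the automaton and prove it correct. The lower bound closes the section.

### 5.1 Moore Machines and CSP Processes

A Moore machine $N$ defines a coordinator $\mathsf{proc}(N)$ with the same states and start state. Its transitions are $z\xrightarrow{a}\mathsf{next}(z,a)$ for $a\in\mathsf{out}(z)$. This coordinator is deterministic and has no internal actions.

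Conversely, for a coordinator $M$, write $m\overset{a}{\Rightarrow}m'$ if $M$ can go from $m$ to $m'$ by zero or more internal actions followed by the public action $a$. A *resolution* of $M$ is a Moore machine with the states and start state of $M$ such that

$$\mathsf{out}(m)=\{a : m\overset{a}{\Rightarrow}m'\text{ for some }m'\},\qquad m\overset{a}{\Rightarrow}\mathsf{next}(m,a)\ \text{ for all }a\in\mathsf{out}(m).$$

Every coordinator has a resolution, and $N$ is a resolution of $\mathsf{proc}(N)$.

### 5.2 The Specification Automaton

Let $\mathsf{idle}$ be a fresh private action. Obtain $E^\circ$ from $E$ by adding an $\mathsf{idle}$ self-loop at every state that has no private transition.

Let $\mathcal A$ be the disjoint union of $\mathcal A_S$ and $\mathcal A_L$, together with a new state $\bot$. Add $\mathsf{idle}$ transitions to $\bot$ from each final state of $\mathcal A_S$ and from $\bot$ itself. The green states are $\bot$ and those of $\mathcal A_L$. As a Büchi automaton, $\mathcal A$ accepts

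$$(\Lambda^\omega\setminus\varphi_L)\ \cup\ (\Lambda^*\setminus\varphi_S)\,\mathsf{idle}^{\,\omega}. \tag{1}$$

Let $G$ be the product of $E^\circ$ and $\mathcal A$. It has an edge $(e,q)\xrightarrow{c}(e',q')$ whenever $e\xrightarrow{c}e'$ and $q\xrightarrow{c}q'$. A node $(e,q)$ is initial if both components are, is green if $q$ is, and refuses $L$ if $e$ does. Write $u\leadsto v$ if a path of zero or more private edges leads from $u$ to $v$.

A *green path* is an infinite path of $G$ from an initial node that visits green nodes infinitely often. The first components of green paths are exactly the infinite computations of $E^\circ$ with trace in (1).

The **specification automaton** $\mathcal B$ reads letters $(a,L)\in\Sigma\times2^\Sigma$. Its states are the nodes of $G$, with their colors, and a green state $\mathsf{Fail}$ that loops on every letter. Its initial states are the nodes $v$ such that $u\leadsto v$ for some initial node $u$ of $G$. Transitions from nodes are given by two rules.

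- **(Step)** $u\xrightarrow{(a,L)}v$ if $a\in L$ and $u\leadsto u'\xrightarrow{a}v'\leadsto v$ for some nodes $u',v'$.
- **(Trap)** $u\xrightarrow{(a,L)}\mathsf{Fail}$ if $u$ is green and lies on a non-empty cycle of private edges, all of whose nodes refuse $L$.

Note that (Trap) places no condition on $a$.

### 5.3 Correctness

**Theorem 5.1.** *Let $E$ be a finite environment, and let $\varphi$ be given by $\mathcal A_S$ and $\mathcal A_L$. The universal co-Büchi automaton $\mathcal B$ has $|E|\,(|\mathcal A_S|+|\mathcal A_L|+1)+1$ states and the following properties.*

*(i) If a Moore machine $N$ realizes $\mathcal B$, then $\mathsf{proc}(N)$ is a solution.*

*(ii) If a coordinator $M$ is a solution, then every resolution of $M$ realizes $\mathcal B$.*

*In particular, $(E,\varphi)$ is realizable if and only if $\mathcal B$ is, and $\mathsf{proc}(N)$ is a solution if and only if $N$ realizes $\mathcal B$.*

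*Proof.* The state count is immediate, and the last sentence follows from (i), (ii) and Section 5.1. We prove each part by contraposition.

**(i) From a violation to a green run.** Take a violation of $E\parallel\mathsf{proc}(N)$ and keep its environment component. If it is finite, maximality implies that its last state has no private transition, and we append $\mathsf{idle}^{\,\omega}$. In either case we obtain a computation of $E^\circ$ with trace in (1), and hence a green path $\pi$.

Let $a_0,a_1,\ldots$ be the public actions of $\pi$, continued arbitrarily if there are only finitely many. Let $(a_0,L_0)(a_1,L_1)\ldots$ be the play of $N$ on this input. After $i$ synchronizations, $\mathsf{proc}(N)$ enables exactly the actions of $L_i$. Hence each $a_i$ taken from $\pi$ belongs to $L_i$. Moreover, if $\pi$ has just $n$ public edges, then from some point on all its nodes refuse $L_n$. This follows from fairness if the violation is infinite, and from maximality if it is finite.

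Deleting the public edges cuts $\pi$ into private segments $\pi_0,\pi_1,\ldots$, each containing at least one node. Choose a node $u_i$ in each segment.

- In a finite segment, choose a green node if there is one, and any node otherwise.
- If there is a last segment $\pi_n$, it is infinite and has a tail whose nodes refuse $L_n$. Since $G$ is finite, some green node occurs twice in this tail. Choose that node.

Then $u_0$ is initial in $\mathcal B$, and (Step) gives $u_i\xrightarrow{(a_i,L_i)}u_{i+1}$ for consecutive segments. If there is a last segment $\pi_n$, then (Trap) takes $u_n$ to $\mathsf{Fail}$ on $(a_n,L_n)$, and the run stays there. Otherwise every segment is finite, so infinitely many segments contain a green node, and infinitely many $u_i$ are green. Either way the play has a green run, so $N$ does not realize $\mathcal B$.

**(ii) From a green run to a violation.** Suppose that a resolution of $M$ has a play $(a_0,L_0)(a_1,L_1)\ldots$, through states $m_0,m_1,\ldots$, with a green run $u_0,u_1,\ldots$. Take a private path from an initial node of $G$ to $u_0$, and append the paths that justify the successive uses of (Step). If the run enters $\mathsf{Fail}$ from a node $u_n$, finish by repeating forever the cycle that justifies (Trap). The result is a green path, so its first component is a computation of $E^\circ$ with trace in (1).

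Let $M$ accompany this computation. When the environment is about to perform $a_i$, the coordinator executes $m_i\overset{a_i}{\Rightarrow}m_{i+1}$, synchronizing on the last step. It can do so because (Step) requires $a_i\in L_i$. At all other times it stands still. We obtain a computation $\gamma$ of $E^\circ\parallel M$ such that

> (∗) either $\gamma$ synchronizes infinitely often, or eventually $M$ rests at $m_n$ and all environment states refuse $L_n$.

By the definition of a resolution, $L_n$ contains every public action enabled at $m_n$ or at a state reachable from $m_n$ by internal actions. So if $\gamma$ has no $\mathsf{idle}$ step, (∗) shows that it is a fair infinite computation of $E\parallel M$. By (1), it is a violation.

Otherwise the trace of $\gamma$ is $w\,\mathsf{idle}^{\,\omega}$ with $w\in\Lambda^*\setminus\varphi_S$, and the second alternative of (∗) holds. Stop $\gamma$ before its first $\mathsf{idle}$ step. The state reached is $(e,m_n)$, where $e$ is the state at which the environment idles forever. Thus $e$ refuses $L_n$ and has no private transition in $E$. Extend this prefix in any way to a maximal computation of $E\parallel M$. Only internal steps of $M$ can be added, and no synchronization is enabled along them. The result is fair and has trace $w$, so it is a violation. ∎

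**Corollary 5.2.** *If $(E,\varphi)$ has a solution, it has a deterministic solution on the same states without internal actions. Realizability is decidable, and a finite solution can be computed whenever a solution exists. This includes the case in which $\varphi_L$ is given by an arbitrary LTL formula.*

*Proof.* For the first claim, apply (ii) and then (i). For the second, apply (S) to $\mathcal B$. For the third, obtain $\mathcal A_L$ by applying (L) to the negated formula. ∎

### 5.4 Hardness of Coordination Synthesis

The lower bound is independent of Theorem 5.1. Like BNS, we start from a classical fact: deciding whether a non-deterministic finite automaton over $\{0,1\}$ rejects some word is PSPACE-complete [Meyer and Stockmeyer 1972; Stockmeyer and Meyer 1973].

**Theorem 5.3.** *Fix $\varphi_S=\emptyset$ and $\varphi_L=\lozenge\,\sharp$ ("eventually $\sharp$"). Deciding realizability of $(E,\varphi)$ is PSPACE-hard, even when $\Sigma=\{0,1,\sharp\}$ and $\Gamma=\emptyset$.*

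*Proof.* Let $K$ be an automaton over $\{0,1\}$ with one initial state. By adding a non-final sink, we may assume that every state enables both letters. Let $E$ be $K$ with a $\sharp$ self-loop at each non-final state. We show that $(E,\varphi)$ is realizable exactly when $K$ rejects some word.

Suppose $K$ rejects $w$. Let $M$ perform $w$ and then repeat $\sharp$. The environment can always follow $w$, and it ends in a non-final state. Every maximal computation therefore has trace $w\,\sharp^\omega$, so $M$ is a solution.

Suppose $K$ accepts every word, and let $M$ be any coordinator. From its start state, form a chain $m_0\overset{c_0}{\Rightarrow}m_1\overset{c_1}{\Rightarrow}\cdots$ with $c_i\in\{0,1\}$, continuing as long as possible. If the chain is infinite, $E$ can follow it, which gives a fair infinite computation without $\sharp$. If it stops at $m_n$, let $E$ follow an accepting run on $c_0\ldots c_{n-1}$. The environment now enables only $0$ and $1$, and no internal steps can make $M$ enable either. Any maximal extension is thus fair and has a finite trace. In both cases there is a violation. ∎

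## 6 Symbolic Construction

The alphabet of $\mathcal B$ is exponential in the number of public actions. BNS therefore also describe their automaton symbolically, with $L$ represented by one Boolean variable per action. For $\mathcal B$, this takes a single fixpoint.

Let $\mathsf{Init}_G$, $\mathsf{Green}$ and $\mathsf{Edge}$ describe $G$, and let $\mathsf{Priv}(u,v)$ say that a private edge leads from $u$ to $v$. Let $\mathsf{Ref}(u,L)$ say that $u$ refuses $L$; this is a conjunction with one clause per public action. Define $R$ as the least solution of

$$R(u,L,v)\ \equiv\ u=v\ \vee\ \big(\mathsf{Ref}(u,L)\wedge\exists w.\ \mathsf{Priv}(u,w)\wedge R(w,L,v)\big).$$

By induction, the $k$-th iterate from the empty relation holds exactly when there is a private path from $u$ to $v$ with fewer than $k$ edges, each leaving a node that refuses $L$. The iteration therefore stabilizes within $|G|$ rounds. Every node refuses $\emptyset$, so $R(u,\emptyset,v)$ is the relation $u\leadsto v$. The initial states and the two rules of $\mathcal B$ are then

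$$
\begin{aligned}
\mathsf{Init}(v)&\equiv\exists u.\ \mathsf{Init}_G(u)\wedge R(u,\emptyset,v),\\
\mathsf{Step}(u,a,L,v)&\equiv a\in L\wedge\exists u',v'.\ R(u,\emptyset,u')\wedge\mathsf{Edge}(u',a,v')\wedge R(v',\emptyset,v),\\
\mathsf{Trap}(u,L)&\equiv\mathsf{Green}(u)\wedge\mathsf{Ref}(u,L)\wedge\exists w.\ \mathsf{Priv}(u,w)\wedge R(w,L,u).
\end{aligned}
$$

These formulas can be evaluated by the usual BDD operations, without listing the sets $L$. They also show that the transitions on any given letter $(a,L)$ can be computed in polynomial time from $E$, $\mathcal A_S$ and $\mathcal A_L$.

## 7 Discussion and Related Work

### The Original Proof

The results proved here are due to BNS, and we know of no later simplification of their argument. The table shows what has been removed.

| Component | BNS | This paper |
|---|---|---|
| General coordinators | Two-stage normal form, then a bisimulation with trees | Covered by the correctness proof |
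| Automaton | Three violation automata and a consistency automaton, joined by union and intersection | One product and two rules |
| Hidden green visits | A flag on transitions, then a second copy of the states | Choice of the sampled node |
| Symbolic form | Four least fixpoints, for an automaton on triples of states | One least fixpoint, for the automaton of Theorem 5.1 itself |
| Hardness | Two new states, three new letters, and the normal form | Self-loops on one new letter |

Several ingredients are taken from BNS: the encoding of offers as outputs and actions as inputs, the universal reading of a product with the negated specification, the use of a refusing cycle to detect fair hidden behavior, and the choice of non-universality for the lower bound. A resolution is a variant of their recipe for removing internal actions and non-determinism. Their ordinary transitions also have the shape of (Step). The point made here is that this shape, with the enlarged set of initial states, already does the work of the flag and of the search for a path to the cycle.

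We have not implemented the construction, and make no claim about BDD sizes or running times in practice.

### Hidden Steps and Deadlock

Closing a transition under hidden steps on both sides is textbook $\epsilon$-elimination [Hopcroft and Ullman 1979], and gives the weak transitions of Milner [1989]. We claim no priority for the fact that it preserves Büchi acceptance on runs with infinitely many visible steps. Bansal, Namjoshi and Sa'ar [2018] compress unobserved steps in a related way for shared-variable asynchronous synthesis.

Refusal sets come from CSP [Hoare 1985]. Extending finite behavior by a self-loop is familiar from the stutter extension in model checking [Holzmann 2003] and from quiescence in testing theory [Tretmans 1996]. In the present setting, the deadlocked states depend on a coordinator that is not yet known. The loops are therefore added to the environment alone, and fairness selects the ones that matter.

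### Other Synthesis Methods

The use of universal co-Büchi automata to avoid determinization in synthesis goes back to Kupferman and Vardi [2005]. Bozianu, Dima and Filiot [2014] apply such automata under imperfect information. Their environments are deadlock-free and move in step with the controller, and their automaton states contain knowledge sets. Majumdar and Schmuck [2020] reduce supervisory control of non-terminating processes to reactive synthesis, for supervisors that observe every event.
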